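\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cH{\mathcal{H}}
\def\cR{\mathcal{R}}
\def\cE{\mathcal{E}}
\def\dt{d_\tau}
\def\eps{\varepsilon}

\title{Active Ranking with Persistent Errors:\\ $\Theta(d)$ Inversions from Few Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ known points in $\R^d$ are ranked by distance from an unknown reference, that each pairwise comparison is wrong with probability $p<1/2$, and that asking again returns the same answer. Without the embedding, $\Theta(n)$ inverted pairs are unavoidable. With it, the bound claimed by Jamieson and Nowak was $O(dn\log n)$. We determine the optimal error. For every configuration in general position and a uniformly random realizable ranking, it is $\Theta(\min\{n^2,\,d/(1-2p)^2\})$ inversions on average, with universal constants when $p$ is bounded away from $0$. For fixed $d$ and $p$, an adaptive algorithm attains this error with $O(\log n\log\log n)$ comparisons on average, and with the optimal $O(\log n)$ when $d\le3$. Random comparisons attain it only after $\Omega(n^2)$ queries. The main tool is a geometric theorem with universal constants: whatever the configuration, a typical ranking has at most $(Cr/d)^d$ realizable rankings within $r\ge d$ inversions of it, as a point of $\mathbb{Z}^d$ does.
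\end{abstract}

\section{Introduction}

This paper asks how accurately a ranking can be learned, and from how many comparisons, when some answers are wrong and repeating a question does not help. We use the model of Jamieson and Nowak \cite{jn}. The objects $\theta_1,\dots,\theta_n$ have known locations in $\R^d$, and a subject orders them by distance from an unknown reference point. Only about $n^{2d}$ rankings are possible, so one hopes to get by with logarithmically many comparisons.

For a single human subject, \cite{jn} proposed the model of \emph{persistent errors}. The guarantee stated there is $O(dn\log n)$ inverted pairs from $O(d\log^2n)$ comparisons. This saves queries, but it is less accurate than the $\Theta(n)$ inversions attainable with no embedding \cite{bm,mwr}. We show that the embedding reduces the error to $\Theta(d)$, \emph{however many objects there are and wherever they lie}, and that nearly logarithmically many comparisons suffice to reach this error.

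\subsection{Problem statement}

Let $n>d\ge1$, and let $N=\binom n2$ be the number of pairs.

\textbf{A1 Embedding:} The objects are known points in general position in $\R^d$. The unknown ranking $\sigma$ belongs to the set $\Sigma=\Sigma_{n,d}$ of strict orders induced by distance from a point of $\R^d$.

\textbf{A2 Persistent errors:} Each pair $q$ has one fixed response $Y_q$. Independently for different pairs, it contradicts $\sigma$ with a known probability $p<1/2$. We write $\gamma=1-2p$.

The Kendall-Tau distance $\dt(x,x')$ counts the pairs on which the rankings $x$ and $x'$ differ. Put $B(x,r)=\{x'\in\Sigma:\dt(x,x')\le r\}$. A pair is \emph{ambiguous} in a set of rankings if two members of the set differ on it. Let $L(x)$ be the number of responses that contradict $x$. The responses to the ambiguous pairs determine $L$ on the set up to an additive constant.

Even without errors, some rankings need $n-1$ comparisons \cite[Section 3.2]{jn}. Like \cite{jn}, we therefore take the worst case over configurations and the average over rankings.

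\begin{definition}
Let $\sigma$ be uniform on $\Sigma$. An algorithm that requests $M_n$ distinct pairs and outputs $\widehat\sigma$ has \emph{average query complexity} $\E[M_n]$ and \emph{average error} $\E[\dt(\sigma,\widehat\sigma)]$.
\end{definition}

Logarithms are natural. The letters $c,C$ denote positive universal constants, and $C_d$ denotes a constant depending only on $d$. Their values may change from line to line.

Our results are as follows. If $p$ is bounded away from $0$, the least average error attainable from all $N$ responses has order
\[
\min\{N,\ d/\gamma^2\},
\]
for all $n$, all $d$ and every configuration (Theorem~\ref{errorThm}). The algorithm of Figure~\ref{fig:alg} attains this order with
\[
\E[M_n]\le C_d\,\gamma^{-2}\log n\,\log\log n ,
\]
and the last factor can be dropped when $d\le3$ (Theorem~\ref{mainThm}). Any algorithm of this accuracy needs $\gamma^{-2}d\,(\log(\gamma^2N/d)-C)$ comparisons (Theorem~\ref{queryLB}).

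\begin{figure}[t]
\centering
\fbox{\parbox{5.2in}{\underline{\bf Robust Query Selection Algorithm}\\[3pt]
input: $n$ objects in $\R^d$, $\gamma$, and $r_0=\lceil C\gamma^{-2}d\log n\rceil$\\
initialize: $y\in\Sigma$ arbitrary; $r=2^Ur_0$, where $U\ge0$ is the least integer with $2^Ur_0\ge N$\\[3pt]
repeat at most $N$ times:\\
\hspace*{1em}{\bf if} $r>r_0$, find $y'\in B(y,4r)$ by the local search of Section~\ref{localSec};\\
\hspace*{1em}{\bf else} request all pairs ambiguous in $B(y,4r)$, and let $y'$ minimize $L$ there.\\[2pt]
\hspace*{1em}{\bf if} $\dt(y,y')>2r$, set $(y,r)\leftarrow(y',2r)$;\\
\hspace*{1em}{\bf else if} $r>r_0$, set $(y,r)\leftarrow(y',r/2)$;\\
\hspace*{1em}{\bf else} output $x\in B(y,4r)$ with probability proportional to $e^{-\gamma L(x)}$, and stop.\\[3pt]
request all pairs, and output $x\in\Sigma$ with probability proportional to $e^{-\gamma L(x)}$.}}
\caption{Sequential algorithm for persistent errors. Repeated requests are answered from memory.}
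\label{fig:alg}
\end{figure}

\section{Motivation and related work}

The analysis in \cite{jn}, including its Theorem~6 on persistent errors, rests on its Lemma~3. That lemma says that the rankings induced on a random subset of the objects are equally likely. Bodini \cite{bodini} showed that it is false, and determined the error-free cost of the insertion algorithm of \cite{jn} on several families of random configurations. The same argument is used for general arrangements in \cite{kumar}. A treatment of arbitrary configurations needs a replacement for the lemma, and Section~\ref{geometry} supplies one.

For unrestricted permutations, Braverman and Mossel \cite{bm} obtain $O(n)$ inversions from $O(n\log n)$ comparisons. Mao, Weed and Rigollet \cite{mwr} determine the minimax error, including its dependence on the noise and the sampling rate. The case $d=n-1$ of Theorem~\ref{errorThm} has the same rate as theirs.

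For smaller $d$, a union bound over $\Sigma$ gives $O(\gamma^{-2}d\log n)$ inversions from all $N$ responses. In the minimax setting, such a logarithm is unavoidable for some classes of VC dimension $d$ \cite{mn}. It can be removed when the class has doubling dimension $O(d)$, as halfspaces do under the uniform distribution on a sphere \cite{bll}. We make no assumption on the distribution of the objects, and prove a bound of this kind around a typical ranking.

Several of our tools are borrowed. Theorem~\ref{momentThm} adapts the induction of \cite{ess,ams} and an observation of Seidel \cite{seidel}. What we add is a fractional exponent, which lets the dimension fall by a constant factor in each step and so gives a constant of the form $C^d$. Theorem~\ref{ballThm} combines the sampling method of \cite{cs} with the choice of a spread subfamily, as in \cite{alwz}. The inequalities in Section~\ref{errorSec} that relate risk to a partition function follow \cite{ho,zhang}. Our algorithm backtracks like noisy binary search \cite{frpu} and, like \cite{jn,bbl}, requests only ambiguous pairs.

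\section{Geometry near a typical ranking}\label{geometry}

The members of $\Sigma$ correspond to the cells cut out by the $N$ perpendicular bisectors. We use general position only through three facts: the bisectors are distinct, each cell has at least $d$ facets, and Lemma~\ref{countLem} holds. The first implies that any two rankings are joined in $\Sigma$ by a path of unit steps whose length is their distance, because a generic segment crosses the bisectors one at a time.

All three facts also hold for any $N\ge d$ hyperplanes in general position. Our results therefore apply, with $\log N$ in place of $\log n$, to learning a uniformly random cell of such an arrangement, which is the setting of \cite{kumar}.

\subsection{Counting rankings and vertices}\label{countSec}

\begin{lemma}\label{countLem}
Assume \textbf{A1}. Then $(N/(ed))^d\le|\Sigma|\le(eN/d)^d$.
\end{lemma}
\begin{proof}
Any $N$ hyperplanes form at most $\sum_{j\le d}\binom Nj\le(eN/d)^d$ cells. By \cite{gt}, or by the recursion in \cite[Lemma 1]{jn}, $|\Sigma|$ is the sum of the elementary symmetric polynomials of degrees $0,\dots,d$ in $1,\dots,n-1$. By the inequality of arithmetic and geometric means, the one of degree $d$ is at least
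\[
\tbinom{n-1}{d}\,((n-1)!)^{d/(n-1)}\ge\big((n-1)^2/(ed)\big)^d\ge(N/(ed))^d.\qedhere
\]
\end{proof}

An arrangement in $\R^d$ is \emph{simple} if any $j\le d$ of its hyperplanes meet in codimension $j$ and no $d+1$ have a common point. We pass to a simple arrangement as follows. Mark a reference point for each ranking. Perturb the bisectors without crossing any marked point, and add $d+1$ hyperplanes bounding a simplex that contains all the marked points. Done generically, this gives a simple arrangement $\cH$ of $N'=N+d+1\le3N$ hyperplanes.

Each $x\in\Sigma$ now has its own bounded cell, and $\dt$ counts the hyperplanes of $\cH$ that separate two such cells. Let $v(x)$ be the lowest vertex of the cell of $x$, in a fixed generic direction. A vertex is lowest in only one cell, so $x\mapsto v(x)$ is injective. There are $\binom{N'}d\le C^d|\Sigma|$ vertices. Hence, for every nonnegative function $g$,
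\begin{equation}\label{transfer}
\E\,g(v(\sigma))\le C^d\,\E\,g(v),\qquad\text{where $v$ is a uniform vertex of $\cH$.}
\end{equation}

\subsection{The size of a typical ball}

Let $f(P)$ be the number of nonempty faces of the closure of a cell $P$, including $P$ itself. For fixed $d$, the next bound follows from the methods of \cite{ams}. We need its dependence on $d$. The proof is in Appendix~\ref{momentProof}.

\begin{theorem}\label{momentThm}
There is a universal constant $C$ such that every simple arrangement of $m$ hyperplanes in $\R^d$ satisfies $\sum_Pf(P)^{3/2}\le C^d\binom{m+d}{d}$.
\end{theorem}

In Appendix~\ref{ballProof} we apply this to a random subset of $\cH$ and obtain the central estimate.

\begin{theorem}\label{ballThm}
Assume \textbf{A1}. For every $r\ge d$,
\[
\E\,|B(\sigma,r)|^{1/2}\le(Cr/d)^{d/2}.
\]
\end{theorem}

The average is essential. In the planar example of \cite[Appendix A.3]{jn}, one ball of radius $1$ already contains $n$ rankings.

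\subsection{Approximate equiprobability}

Define
\[
Z_t(x)=\sum_{x'\in\Sigma}e^{-t\,\dt(x,x')},\qquad \psi(t)=\E\log Z_t(\sigma).
\]

\begin{corollary}\label{psiCor}
Assume \textbf{A1}. There is a universal constant $C_0\ge1$ such that $\psi(t)\le d\log(C_0/t)$ for $0<t\le1$. Moreover, $\psi(t)\ge d\log(1/t)-2d$ for $d/N\le t\le1$.
\end{corollary}
\begin{proof}
We have $Z_t(\sigma)\le\sum_{j\ge1}e^{-(j-1)d}|B(\sigma,jd/t)|$. The square root is subadditive and $je^{1-j}\le1$, so Theorem~\ref{ballThm} gives
\[
\E Z_t(\sigma)^{1/2}\le(C/t)^{d/2}\sum_{j\ge1}(je^{1-j})^{1/2}.
\]
Jensen's inequality yields the upper bound.

For the lower bound, let $\cR$ contain each pair independently with probability $1-e^{-t}\le t$. Divide $\Sigma$ into $J$ classes according to the labels on $\cR$, and let $[\sigma]$ be the class of $\sigma$. Then $Z_t(\sigma)=\E_{\cR}|[\sigma]|$ and $\E J\le\sum_{j\le d}(tN)^j/j!\le(etN/d)^d$. Given $\cR$, the entropy of the class is at most $\log J$. Therefore
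\begin{equation}\label{classes}
\psi(t)\ge\E\log|[\sigma]|\ge\log|\Sigma|-\E\log J\ge d\log(1/t)-2d.\qedhere
\end{equation}
\end{proof}

The gap in the middle inequality of \eqref{classes} is the expected relative entropy between the law of the labels on $\cR$ and the uniform law on the $J$ possible labelings. By the upper bound on $\psi$, this gap is at most $Cd$. So equiprobability does hold up to $O(d)$ bits, provided that pairs are sampled in place of objects.

\section{The optimal error}\label{errorSec}

\subsection{Matching upper and lower bounds}

To cover random queries as well, suppose that each response is observed independently with probability $\eps\in(0,1]$. The case $\eps=1$ gives a lower bound for every algorithm.

\begin{theorem}\label{errorThm}
Assume \textbf{A1-2}, and let $D^*=\min\{N,\,d/(\eps\gamma^2)\}$. Draw $\widehat\sigma=x\in\Sigma$ with probability proportional to $e^{-\gamma L(x)}$, where $L$ counts observed responses only. Then the average error is at most $CD^*$. Every estimator has average error at least $c\,p^2D^*$.
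\end{theorem}
\begin{proof}
\emph{Upper bound.} Put $s=\eps\gamma^2$. We may assume $s\ge d/N$, since the error never exceeds $N$. Fix $\sigma$, and write $\delta(x)=\dt(x,\sigma)$ and $X(x)=L(x)-L(\sigma)$. Then $X(x)$ is a sum of $\delta(x)$ independent terms. Each is $0$ with probability $1-\eps$ and is otherwise a sign of mean $\gamma$. Thus $\gamma\,\E X(x)=s\delta(x)$, and Hoeffding's lemma gives
\[
\E e^{-\gamma X(x)}\le(1-\eps+\eps e^{-\gamma^2/2})^{\delta(x)}\le e^{-s\delta(x)/3}.
\]
Jensen's inequality, applied to the draw of $\widehat\sigma$, gives
\[
\tfrac s6\,\E\,\delta(\widehat\sigma)\le\E\log\sum_xe^{-\gamma X(x)+s\delta(x)/6}-\E\log\sum_xe^{-\gamma X(x)}\le\log Z_{s/6}(\sigma)-\log Z_s(\sigma).
\]
The second step uses concavity of the logarithm for the first term and convexity of log-sum-exp for the second. Average over $\sigma$. By Corollary~\ref{psiCor}, $\psi(s/6)-\psi(s)\le Cd$.

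\emph{Lower bound.} Let $p>0$, and let an estimator have average error $D$. First, $D\ge pd$. Indeed, given that $\sigma$ is one of two rankings that differ only on a pair $q$, only $Y_q$ distinguishes them, so $q$ is inverted with probability at least $p$. Each ranking has at least $d$ such pairs, one for each facet of its cell.

Next, the variational formula for entropy and the inequality $Z_t(\widehat\sigma)\le e^{t\,\dt(\sigma,\widehat\sigma)}Z_t(\sigma)$ give, for all $t>0$,
\begin{equation}\label{rd}
H(\sigma\mid\widehat\sigma)\le tD+\E\log Z_t(\widehat\sigma)\le2tD+\psi(t).
\end{equation}
Now put $s=\max\{\eps\gamma^2/p,\ d/N\}$. Under $\sigma$, the expected log-likelihood ratio of $x$ to $\sigma$ is $-\eps\gamma\log(1+\gamma/p)\,\delta(x)\ge-s\delta(x)$. By convexity of log-sum-exp,
\[
H(\sigma\mid\widehat\sigma)\ge H(\sigma\mid\text{data})=\E\log\sum_{x\in\Sigma}\frac{\Pr(\text{data}\mid x)}{\Pr(\text{data}\mid\sigma)}\ge\psi(s).
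\]
Let $\lambda=e^3C_0$. If $\lambda s\le1$, take $t=\lambda s$ in \eqref{rd}. Corollary~\ref{psiCor} then gives $2\lambda sD\ge\psi(s)-\psi(\lambda s)\ge d$. If $\lambda s>1$, then $D\ge pd\ge pd/(\lambda s)$. Since $d/s\ge pD^*$, both cases give the claim.
\end{proof}

\subsection{Lower bounds on query complexity}

Theorem~\ref{errorThm} shows that random queries are inefficient. For fixed $d$ and $p>0$, a bounded average error requires $\eps$ to stay bounded away from $0$, which means $\Omega(n^2)$ comparisons. Adaptive algorithms obey the following bound.

\begin{theorem}\label{queryLB}
Assume \textbf{A1-2}, and let $D\ge d$. Every algorithm with average error at most $D$ has $\E[M_n]\ge\gamma^{-2}d\,(\log(N/D)-C)$.
\end{theorem}
\begin{proof}
Take $t=d/D$ in \eqref{rd}. With Lemma~\ref{countLem} and Corollary~\ref{psiCor}, this gives $I(\sigma;\widehat\sigma)\ge d(\log(N/D)-C)$. Given the past, a new response is the output of a binary symmetric channel of capacity at most $\gamma^2$. By the chain rule, $I(\sigma;\widehat\sigma)\le\gamma^2\E[M_n]$.
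\end{proof}

\section{Robust sequential algorithm for query selection}

The algorithm of Figure~\ref{fig:alg} keeps a ranking $y$ and a guess $r$ of its distance from $\sigma$. Each round nearly minimizes $L$ on $B(y,4r)$. A minimizer close to $y$ is evidence that $\sigma$ lies in the ball, and then $r$ is halved. Otherwise $r$ is doubled. Later rounds repair earlier mistakes, so each round needs only constant confidence.

\subsection{Local search}\label{localSec}

Let $K$ be a maximal subset of $B(y,4r)$ whose members are more than $r/8$ apart, and let $b=|K|$. Let $Q$ be the set of pairs ambiguous in the ball, and let $m=1+\lfloor|Q|/r\rfloor$. Put
\[
\Phi(m,b)=m\log(2+b/m).
\]
This function is concave, homogeneous of degree one, and increasing in each argument. The local search has two stages. One shared sample of $Q$ reduces $K$ to $m$ candidates, and an elimination tournament chooses among them. The details are in Appendix~\ref{searchProof}.

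\begin{lemma}\label{searchLem}
Fix the responses and $\eta\in(0,1/2)$. With probability at least $1-\eta$, the local search returns $y'\in K$ with $L(y')\le\min_KL+\gamma r/8$. Its expected number of requests is at most $C\gamma^{-2}\log(1/\eta)\,\Phi(m,b)$.
\end{lemma}

We use $\eta=2^{-4d-25}$. Both $m$ and $b$ can be polynomial in $n$, so we bound them by quantities centered at $\sigma$. For a vertex $v$ of $\cH$, let $A(v,\rho)$ be the set of vertices strictly separated from $v$ by at most $\rho$ hyperplanes. Define
\[
\mu(\sigma,R)=1+\frac{\#\{\text{pairs ambiguous in }B(\sigma,5R)\}}{R},\qquad
\beta(\sigma,R)=\frac{|A(v(\sigma),6R)|}{R^d}.
\]
The next lemma is proved in Appendix~\ref{localProof}.

\begin{lemma}\label{localLem}
Assume \textbf{A1}, and let $16d\le r\le R\le2N$.
\begin{enumerate}
\item[(i)] If $\dt(y,\sigma)\le R$, then $m\le(R/r)\,\mu(\sigma,R)$ and $b\le C_d(R/r)^d\beta(\sigma,R)$.
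\item[(ii)] $\E\,\mu(\sigma,R)\le C_d$ and $\E\,\beta(\sigma,R)\le C_d(\log n)^{\max\{0,\lfloor d/2\rfloor-1\}}$.
\end{enumerate}
\end{lemma}

\subsection{Analysis of the algorithm}

Appendix~\ref{mainProof} shows that backtracking costs only a constant factor. It also shows that the algorithm nearly reproduces the estimator of Theorem~\ref{errorThm} based on all $N$ responses. This gives the main theorem.

\begin{theorem}\label{mainThm}
Assume \textbf{A1-2} and $n\ge3$. The algorithm of Figure~\ref{fig:alg} satisfies
\[
\E[\dt(\sigma,\widehat\sigma)]\le C\,d/\gamma^2\qquad\text{and}\qquad\E[M_n]\le C_d\,\gamma^{-2}\log n\,\log\log n .
\]
If $d\le3$, then $\E[M_n]\le C\gamma^{-2}\log n$.
\end{theorem}

\section{Limitations}

The error bound is sharp in $n$, $d$ and $\gamma$ when $p$ is bounded away from $0$. The query bound falls short in two ways. First, we do not show that $C_d$ is polynomial in $d$, so we do not recover the $O(d\log n)$ envisaged in \cite{jn}. Second, for $d\ge4$ a factor $\log\log n$ separates it from Theorem~\ref{queryLB}. That factor comes only from the logarithm in the bound of \cite{ams} quoted in Appendix~\ref{localProof}. The algorithm also enumerates rankings, so its running time is polynomial only for fixed $d$.

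\begin{thebibliography}{99}\small
\bibitem{jn} K.~G. Jamieson and R.~D. Nowak. Active ranking using pairwise comparisons. \emph{NIPS}, 2011. arXiv:1109.3701.
\bibitem{bm} M.~Braverman and E.~Mossel. Noisy sorting without resampling. \emph{SODA}, 2008.
\bibitem{mwr} C.~Mao, J.~Weed, and P.~Rigollet. Minimax rates and efficient algorithms for noisy sorting. \emph{ALT}, 2018.
\bibitem{bodini} O.~Bodini. The active ranking algorithm of Jamieson and Nowak: exact constant, Poisson zero cells, and the refutation of the $O(d\log n)$ bound. arXiv:2612.05600, 2026.
\bibitem{kumar} A.~Kumar, A.~Singla, Y.~Yue, and Y.~Chen. Average-case complexity of teaching convex polytopes via halfspace queries. arXiv:2006.14677, 2020.
\bibitem{mn} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.}, 34, 2006.
\bibitem{bll} N.~H. Bshouty, Y.~Li, and P.~M. Long. Using the doubling dimension to analyze the generalization of learning algorithms. \emph{J. Comput. System Sci.}, 75, 2009.
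\bibitem{ess} H.~Edelsbrunner, R.~Seidel, and M.~Sharir. On the zone theorem for hyperplane arrangements. \emph{SIAM J. Comput.}, 22, 1993.
\bibitem{ams} B.~Aronov, J.~Matou\v{s}ek, and M.~Sharir. On the sum of squares of cell complexities in hyperplane arrangements. \emph{J. Combin. Theory Ser. A}, 65, 1994.
\bibitem{seidel} R.~Seidel. The upper bound theorem for polytopes: an easy proof of its asymptotic version. \emph{Comput. Geom.}, 5, 1995.
\bibitem{cs} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.
\bibitem{alwz} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Ann. of Math.}, 194, 2021.
\bibitem{ho} D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Ann. Statist.}, 25, 1997.
\bibitem{zhang} T.~Zhang. From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34, 2006.
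\bibitem{frpu} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 23, 1994.
\bibitem{bbl} M.-F. Balcan, A.~Beygelzimer, and J.~Langford. Agnostic active learning. \emph{ICML}, 2006.
\bibitem{gt} I.~J. Good and T.~N. Tideman. Stirling numbers and a geometric structure from voting theory. \emph{J. Combin. Theory Ser. A}, 23, 1977.
\bibitem{emm} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{J. Mach. Learn. Res.}, 7, 2006.
\bibitem{cw} B.~Chazelle and E.~Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.}, 4, 1989.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{momentThm}}\label{momentProof}
\begin{proof}
We use induction on the dimension $D$. The case $D=1$ is immediate, and the case $D=2$ follows from the planar bound $\sum_Pf(P)^2=O((1+m)^2)$ of \cite{ams}. Fix $C\ge64^6$ large enough for these two cases.

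Let $D\ge3$, $k=\lfloor D/2\rfloor$ and $a=\lceil3k/2\rceil$. Then $2\le a\le5D/6$. If $m<D$, there are at most $2^m$ cells, each with at most $2^m$ faces, so the sum is at most $6^D$. Assume from now on that $m\ge D$. Let $\phi(P)$ be the number of faces of $P$ of codimension at most $k$.

\emph{Step 1: reduction to faces of small codimension.} Fix a generic height function. At each vertex of $P$, at least $\lceil D/2\rceil$ edges go up or at least $\lceil D/2\rceil$ go down. These edges span a face of codimension at most $k$, in which the vertex is the unique lowest or highest point. So $P$ has at most $2\phi(P)$ vertices. Every face contains a vertex, and every vertex lies in $2^D$ faces of $P$. Hence
\begin{equation}\label{half}
f(P)^{3/2}\le\big(2^{D+1}\phi(P)\big)^{3/2}\le8^D\phi(P)^{3/2}.
\end{equation}

\emph{Step 2: a recursion.} Keep $k$ and $a$ fixed. Let $F(i,j)$ be the maximum of $\sum_P\phi(P)^{3/2}$ over simple arrangements of $i$ hyperplanes in $\R^j$. Take such an arrangement with $i,j>a$. For one of its hyperplanes $g$, let $\phi_g(P)$ count the faces of codimension at most $k$ that are not contained in $g$. Each face counted by $\phi(P)$ lies in at most $k$ hyperplanes. By convexity,
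\begin{equation}\label{avg}
\frac1i\sum_g\phi_g(P)^{3/2}\ge(1-k/i)^{3/2}\phi(P)^{3/2}\ge(1-a/i)\,\phi(P)^{3/2}.
\end{equation}
Delete $g$ and put it back. Cells that it misses are unchanged. Suppose it cuts $P_0$ into $P_1$ and $P_2$. Of the faces counted by $\phi(P_0)$, let $t$ be crossed by $g$, and let $s_1$ and $s_2$ lie on its two sides. Then $\phi_g(P_1)=s_1+t$ and $\phi_g(P_2)=s_2+t$. Also $t\le\phi(P_0\cap g)$, where codimension is measured inside $g$. Convexity gives
\[
(s_1+t)^{3/2}+(s_2+t)^{3/2}\le(s_1+s_2+t)^{3/2}+t^{3/2}.
\]
The sections $P_0\cap g$ are the cells of a simple arrangement in $g$. Summing over cells and using \eqref{avg}, we obtain
\[
(1-a/i)\,F(i,j)\le F(i-1,j)+F(i-1,j-1).
\]

\emph{Step 3: solution.} Put $W(i,j)=F(i,j)/\binom ia$ for $i,j\ge a$. The recursion becomes
\[
W(i,j)\le W(i-1,j)+W(i-1,j-1).
\]
On the boundary, $W(a,j)\le6^a\le(4C)^a$. The induction hypothesis in dimension $a$ gives $W(i,a)\le C^a\binom{i+a}{a}/\binom ia\le(4C)^a$. Therefore $W(i,j)\le(4C)^a\sum_{l\le j-a}\binom{i-a}{l}$, and
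\[
F(m,D)\le(4C)^a\sum_{l=a}^D\binom ml\binom la\le8^DC^a\binom{m+D}{D}.
\]
With \eqref{half}, the constant in dimension $D$ is at most $64^DC^{5D/6}\le C^D$.
\end{proof}

\subsection{Proof of Theorem \ref{ballThm}}\label{ballProof}
\begin{proof}
Let $A(v,r)$ be the set of vertices of $\cH$ strictly separated from $v$ by at most $r$ hyperplanes. A hyperplane that strictly separates $v(\sigma)$ from $v(x)$ also separates their cells, so $|B(\sigma,r)|\le|A(v(\sigma),r)|$. By \eqref{transfer}, it suffices to prove $\E|A(v,r)|^{1/2}\le(Cr/d)^{d/2}$ for a uniform vertex $v$. This is trivial if $r>N'$.

Otherwise let $\cR$ contain each hyperplane of $\cH$ independently with probability $\eps=d/(2r)\le1/2$. Write $S(w)$ for the set of $d$ hyperplanes through a vertex $w$.

Fix $v$. For $T\subset\cH$ put $A_T=\{w\in A(v,r):T\subset S(w)\}$. Choose $T$ to maximize $\eps^{d-|T|}|A_T|$, and call the maximum $\omega$. Comparison with the empty set gives $\omega\ge\eps^d|A(v,r)|$.

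Condition on $S(v)\subset\cR$. Call $w\in A_T$ \emph{exposed} if $S(w)\setminus T\subset\cR$ and no member of $\cR$ strictly separates $w$ from $v$. Let $X_v$ be the number of exposed vertices. The separating hyperplanes lie outside $S(v)\cup S(w)$, and $(1-\eps)^r\ge e^{-d}$. Hence $\E X_v\ge e^{-d}\omega$.

Given that $w$ is exposed, group the vertices $w'\in A_T$ by the set $T'=S(w')\cap(S(v)\cup S(w))$, which contains $T$. Each is exposed with conditional probability at most $\eps^{d-|T'|}$. By the choice of $T$,
\[
\E[X_v\mid w\text{ exposed}]\le\sum_{T'\subset S(v)\cup S(w)}\eps^{d-|T'|}|A_{T'}|\le4^d\omega.
\]
Jensen's inequality now gives
\begin{equation}\label{exposed}
\E X_v^{1/2}=\sum_{w\in A_T}\Pr(w\text{ exposed})\;\E[X_v^{-1/2}\mid w\text{ exposed}]\ge(2e)^{-d}\omega^{1/2}.
\end{equation}

If $w$ is exposed, the segment $vw$ lies in the closure of a cell $P$ of $\cR$. This cell has $v$ as a vertex. By simplicity, it also has a face lying in exactly the hyperplanes $S(w)\setminus T$. These sets are different for different $w\in A_T$. Hence $X_v\le\sum_{P\ni v}f(P)$, where the sum is over cells with vertex $v$. Summing square roots over the vertices of $\cR$ gives $\sum_vX_v^{1/2}\le\sum_Pf(P)^{3/2}$.

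Now remove the conditioning. By \eqref{exposed} and Theorem~\ref{momentThm},
\[
\eps^d\sum_v(2e)^{-d}\big(\eps^d|A(v,r)|\big)^{1/2}\le C^d\,\E\binom{|\cR|+d}{d}\le(2C)^d\sum_{j\le d}\frac{(\eps N')^j}{j!},
\]
where $v$ ranges over all vertices of $\cH$. Since $\eps N'\ge d/2$, the last sum is at most $e^{d/2}(2\eps N'/d)^d\le(4\eps)^d\binom{N'}{d}$. Thus $\E|A(v,r)|^{1/2}\le C^d\eps^{-d/2}$, as required.
\end{proof}

\subsection{Proof of Lemma \ref{searchLem}}\label{searchProof}
\begin{proof}
For $x\in K$, let $Q_x\subset Q$ be the set of at most $4r$ pairs on which $x$ differs from $y$. Then $L(x)-L(y)=\sum_{q\in Q_x}\xi_q$, where $\xi_q=1$ if $Y_q$ agrees with $y$ and $\xi_q=-1$ otherwise.

\emph{First stage.} Let $\eta'=\eta/(2+2b/m)$. Request each pair of $Q$ independently with probability
\[
\eps=\min\{1,\ C\gamma^{-2}r^{-1}\log(2/\eta')\}.
\]
Estimate $L(x)-L(y)$ by the sampled part of its sum, divided by $\eps$. Call $x$ \emph{inaccurate} if the estimate is off by more than $\gamma r/32$. By Bernstein's inequality, this has probability at most $\eta'$. Keep the $m$ candidates with the smallest estimates, or all candidates if $b\le m$.

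Let $x^*$ minimize $L$ on $K$. By Markov's inequality, with probability at least $1-\eta'-b\eta'/m=1-\eta/2$, the candidate $x^*$ is accurate and fewer than $m$ candidates are inaccurate. In that case either $x^*$ is kept, or an accurate candidate with no larger estimate is kept. So some kept $x$ has $L(x)\le L(x^*)+\gamma r/16$. The expected cost is $\eps|Q|\le\eps mr$.

\emph{Second stage.} We use median elimination \cite{emm}. Given $m$ distributions on $[-1,1]$, it draws $O(m\alpha^{-2}\log(1/\eta))$ samples. With probability at least $1-\eta/2$, it returns one whose mean is within $\alpha$ of the least.

To draw a sample for $x$, pad $Q_x$ with blanks to $4r$ entries and choose an entry uniformly. Return $\xi_q$ for a pair $q$ and $0$ for a blank. The responses are fixed, so these samples are independent, with mean $(L(x)-L(y))/(4r)$. Taking $\alpha=\gamma/64$ loses a further $\gamma r/16$ in $L$. The two costs add up to the stated bound.
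\end{proof}

\subsection{Proof of Lemma \ref{localLem}}\label{localProof}
We use two published bounds for arrangements of $i$ hyperplanes in $\R^d$. Both are trivial for $d=1$.
\begin{itemize}
\item The zone theorem \cite{ess}: the sum of $f(P)$ over the cells that meet a given hyperplane is at most $C_d(1+i)^{d-1}$.
\item The sum-of-squares bound \cite{ams}: $\sum_Pf(P)^2\le C_d(1+i)^d(\log(2+i))^{\max\{0,\lfloor d/2\rfloor-1\}}$.
\end{itemize}
\begin{proof}
(i) The bound on $m$ holds because $B(y,4r)\subset B(\sigma,5R)$. For $b$ we use a packing argument as in \cite{cw}. Let $s=\lfloor r/(16d)\rfloor$, so that $1\le s\le N/8$.

From the marked point of $x\in K$, follow a generic line in a direction that crosses at least $s$ hyperplanes of $\cH$, and stop at one of the first $s$. Repeat inside that hyperplane, and so on, until a vertex is reached after $d$ steps. A suitable direction always exists, because each line meets at least $N+2$ other hyperplanes at distinct points. There are $s^d$ such paths. Each meets at most $r/16$ hyperplanes, and at most $d!$ of them end at any one vertex.

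Paths from different members of $K$ end at different vertices, since these members are more than $r/8$ apart. All the endpoints lie in $A(v(\sigma),6R)$. Hence $b\,s^d/d!\le R^d\beta(\sigma,R)$.

(ii) Let $\cR$ contain each hyperplane of $\cH$ independently with probability $1/R$. Since $R\le2N$, we have $\E(1+|\cR|)^j\le C_d(N/R)^j$ for $j\le d$.

Take a vertex $v$ and $w\in A(v,6R)$. With probability at least $cR^{-2d}$, the set $\cR$ contains $S(v)\cup S(w)$ and no hyperplane that strictly separates $v$ from $w$. Then $v$ and $w$ are vertices of a common cell of $\cR$. Thus
\[
cR^{-2d}\sum_v|A(v,6R)|\le\E\sum_Pf(P)^2.
\]
The sum-of-squares bound and \eqref{transfer} give the claim for $\beta$.

For $\mu$, fix a pair with hyperplane $h\in\cH$. Suppose it is ambiguous in $B(\sigma,5R)$ and $h\notin S(v(\sigma))$. Some ranking in this ball lies across $h$ from $\sigma$. The segment from $v(\sigma)$ to its marked point meets $h$ at a point $z$, and at most $5R$ hyperplanes strictly separate $z$ from $v(\sigma)$.

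With probability at least $cR^{-d}$, the set $\cR$ contains $S(v(\sigma))$ and avoids both $h$ and these separating hyperplanes. Then $v(\sigma)$ is a vertex of a cell of $\cR$ whose closure meets $h$. By simplicity, the cell itself meets $h$. The zone theorem and the injectivity of $v(\cdot)$ show that the number of such $\sigma$ is at most $C_dR^d(N/R)^{d-1}$.

Sum over the $N$ pairs and divide by $|\Sigma|\ge N^d/C_d$. For each $\sigma$, at most $d$ pairs have $h\in S(v(\sigma))$. So the expected number of ambiguous pairs is at most $C_dR$.
\end{proof}

\subsection{Proof of Theorem \ref{mainThm}}\label{mainProof}
\begin{proof}
If $U=0$, the algorithm stops in its first round after at most $N\le r_0$ requests, and its output is the estimator of Theorem~\ref{errorThm}. So assume $U\ge1$. Then $2^Ur_0\le2N$. Write $\delta(x)=\dt(x,\sigma)$.

\emph{Step 1: typical responses.} Let $\cE$ be the event that, for all $x,x'\in\Sigma$,
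\begin{equation}\label{good}
\big|L(x)-L(x')-\gamma(\delta(x)-\delta(x'))\big|\le\frac{\gamma}{64}\max\{\dt(x,x'),r_0\}.
\end{equation}
The expression inside the absolute value is a centered sum of $\dt(x,x')$ independent signs. By Hoeffding's inequality, $\Pr(\cE^c)\le2|\Sigma|^2e^{-\gamma^2r_0/8192}$. Choose the universal constant in $r_0$ so that this bound is at most $1/N$ and $r_0\ge16d$. Then $\cE^c$ contributes at most $1$ to the average error and at most $1$ to $\E[M_n]$. From now on, fix $\sigma$ and responses in $\cE$.

\emph{Step 2: one round.} Call a round \emph{successful} if
\[
\delta(y')\le\max\{\delta(y)-4r,\,0\}+r/2.
\]
A shortest path from $y$ to $\sigma$ shows that the minimum of $\delta$ on $B(y,4r)$ is $\max\{\delta(y)-4r,0\}$. Passing to $K$ loses at most $r/8$. Lemma~\ref{searchLem} and \eqref{good} lose at most $r/8$ each. So a round with $r>r_0$ succeeds with probability at least $1-\eta$, whatever the past. A round with $r=r_0$ always succeeds.

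Write $r=2^ur_0$, and let $k\ge0$ be the least integer with $\delta(y)\le2^kr$. The radius is never doubled when $r\ge N$, so $u+k\le U$ at all times. Primes denote values after the round. There are three cases.
\begin{itemize}
\item The round succeeds and $\dt(y,y')\le2r$. Then $\delta(y)\le\delta(y')+2r$, which rules out $\delta(y)>4r$. So $\delta(y')\le r/2$ and $\delta(y)\le5r/2$. Either the algorithm stops, or $u'=u-1$ and $k'=0$.
\item The round succeeds and $\dt(y,y')>2r$. Then $k\ge1$, since $k=0$ would give $\dt(y,y')\le3r/2$. It follows that $\delta(y')\le\delta(y)$, so $u'=u+1$ and $k'\le k-1$.
\item The round fails. Then $|u'-u|=1$. Also $k'\le k+4$, since $\delta(y')\le\delta(y)+4r$.
\end{itemize}

\emph{Step 3: the error.} If the algorithm stops inside the loop, the first case shows that $B(y,4r_0)\supset B(\sigma,r_0)$. Consider the law on $\Sigma$ proportional to $e^{-\gamma L}$. By \eqref{good} with $x'=\sigma$, it gives mass at most $|\Sigma|e^{-\gamma^2r_0/2}\le1/N$ to the complement of $B(\sigma,r_0)$. The output is therefore within total variation $1/N$ of this law. If the loop runs out, the output has exactly this law. Theorem~\ref{errorThm} with $\eps=1$ now bounds the average error by $Cd/\gamma^2+2$.

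\emph{Step 4: the cost of one round.} For $0\le\ell\le U$, put
\[
\Gamma_\ell=\gamma^{-2}\,\Phi\big(\mu(\sigma,2^\ell r_0),\beta(\sigma,2^\ell r_0)\big)+2^{-\ell}r_0\,\mu(\sigma,2^\ell r_0).
\]
Note that $\Gamma_\ell\ge\log2$. A round in state $(u,k)$ has expected cost at most $C_d2^{(d+1)k}\Gamma_{u+k}$. For $u\ge1$ this follows from Lemmas~\ref{searchLem} and~\ref{localLem}(i). For $u=0$ the cost is at most $2^kr_0\,\mu(\sigma,2^kr_0)\le4^k\Gamma_k$.

\emph{Step 5: the total cost.} For integers $j$, let $G_j=\sum_\ell2^{-|j-\ell|}\Gamma_\ell$. Consecutive values of $G_j$ differ by a factor of at most $2$, and $\sum_jG_j=3\sum_\ell\Gamma_\ell$. Put
\[
\Lambda=2^{d+3},\qquad i=u+2k,\qquad w=\Lambda^kG_i,\qquad V=w+\sum_{j<i}G_j,
\]
and set $V=0$ once the algorithm has stopped. Since $\Gamma_{u+k}\le2^kG_i$, the expected cost of a round is at most $C_dw$, and $w\ge\log2$. In every round that does not stop,
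\begin{equation}\label{ratio}
w'\le2\cdot4^{|k'-k|}\Lambda^{k'-k}\,w.
\end{equation}

A successful round either stops or has $i'\le i-1$. If $k=0$, then $k'=0$ and $V'\le V-w$. If $k\ge1$, then $k'\le k-1$, so \eqref{ratio} gives $w'\le w/2$ and $V'\le V-w/2$. A failed round has $i'\le i+9$, so
\[
V'\le V+2^9G_i+2(4\Lambda)^4w\le V+3(4\Lambda)^4w.
\]
Since $\eta=(4\Lambda)^{-4}/32$, the conditional expectation of $V'$ is at most $V-w/4$.

Initially $k=0$, so $V\le3\sum_\ell\Gamma_\ell$. Hence the expected sum of $w$ over all rounds is at most $12\sum_\ell\Gamma_\ell$. In particular, the expected number of rounds is at most $18\sum_\ell\Gamma_\ell$. By Markov's inequality, the last line of the algorithm, which costs at most $N$ requests, is reached with probability at most $18\sum_\ell\Gamma_\ell/N$. The total expected cost on $\cE$ is thus at most $C_d\sum_\ell\Gamma_\ell$.

Finally, average over $\sigma$. Concavity of $\Phi$ and Lemma~\ref{localLem}(ii) give
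\[
\E\sum_\ell\Gamma_\ell\le(U+1)\,\gamma^{-2}\,\Phi\big(C_d,\ C_d(\log n)^{\max\{0,\lfloor d/2\rfloor-1\}}\big)+C_dr_0 .
\]
Since $U\le C\log n$, this is at most $C_d\gamma^{-2}\log n\log\log n$, and at most $C\gamma^{-2}\log n$ when $d\le3$.
\end{proof}

\end{document}
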